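# Representer Theorems and the Topology of Sparse Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The representer theorem of Boyer, Chambolle, De Castro, Duval, de Gournay and Weiss provides solutions made of $m$ atoms for convex problems with $m$ linear measurements. We show that it is the lowest case of a statement valid in every degree: the $N$-atom representations of solutions form an $(N-m-1)$-connected space. This holds for all convex regularizers and all topological families of atoms once an arbitrarily small tolerance on the data is allowed. No tolerance is needed for compact subanalytic families. If the measurements are equivariant under a compact group, $m$ may be replaced with the dimension of the orbit space. The bound is optimal for every $N$ and every group. As an application, we obtain the higher connectivity of the sublevel sets of shallow networks trained with weight decay.

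## 1 Introduction

Consider a convex function $R:E\to\mathbb R\cup\{+\infty\}$ on a real vector space, a linear map $\Phi:E\to\mathbb R^m$, and the problem
$$\min_{u\in E}R(u)\quad\text{s.t.}\quad \Phi u=y.\tag{$\mathcal P$}$$
We write $t^\star$ for its value, $S^\star$ for its solution set, and $C^\star=\{R\le t^\star\}$. The *atoms* are the extreme points of $C^\star$ and the points of its extreme rays. Many numerical methods look for a solution of the form
$$u=\sum_{i=1}^N\theta_ia_i,\qquad \theta_i\ge0,\quad\sum_i\theta_i=1,\tag{1}$$
and treat both the weights and the atoms as unknowns. This paper describes the set of parameters for which (1) is a solution.

**Counting atoms.** Boyer et al. [6] proved that a point in a $j$-dimensional face of $S^\star$ has the form (1) with $N=m+j$. Bredies and Carioni [7] independently obtained solutions with $m$ atoms. Duval [11] refined the count for data terms whose level sets have flat faces. For $(\mathcal P)$ his bound is that of [6], and he observed that it is optimal in general.

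Smaller counts require more structure. Examples are complex scalars [19], optimal designs [17, Ch. 8], networks with many outputs [18] and randomly reweighted likelihoods [12]. These results tell when a representation exists. They do not tell how the representations fit together.

**Moving between sparse solutions.** Linear interpolation between two $m$-atom solutions uses $2m$ atoms, so it leaves the parameter space when $N<2m$. Whether one can do better has been studied for neural networks, under the names of spurious valleys and mode connectivity [16, 20]. For shallow scalar ReLU networks with weight decay, Kim, Mishkin and Pilanci [13] showed that the set of global minimizers is connected when $N\ge m+1$. These results concern paths, and not loops or spheres of solutions.

**Connectivity in convex geometry.** The $k$-skeleton of a polytope is $(k-1)$-connected, and Larman and Rogers [14] constructed paths in the $1$-skeleton of any convex body. For finite point sets, the closest results we know are Bárány's colorful Carathéodory theorem [2], the connectivity of deleted products of a simplex [3], and a reconfiguration version of Bárány's theorem due to Wdowinski [21]. The last one is derived from a topological Hall theorem that also treats higher connectivity.

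We therefore claim little novelty for finitely many atoms. The main examples of [6] have a continuum of atoms, however, and discretization does not preserve $N$: an atom travelling between grid points has to be split among several of them.

**Contributions.** We prove the following principle.

> *With $m+k$ atoms, the representations of solutions form a $(k-1)$-connected space.*

For $k=0$, this is the existence of a solution with $m$ atoms. For $k=1$, any two representations are joined by a path of representations of solutions. In general, a continuous family of representations given on the boundary of a $k$-dimensional ball extends to the ball. Theorem 1 gives the precise statement, and Corollary 1 does the same for a prescribed solution, with $m+j$ in place of $m$.

Theorem 2 shows that symmetries improve the connectivity in every degree, even when the data are not symmetric. Proposition 1 shows that both theorems are optimal. To our knowledge, these are the first higher connectivity results for general convex regularizers.

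## 2 Notation and Preliminaries

We assume throughout that $\inf R<t^\star<+\infty$ and that $S^\star\neq\emptyset$.

**Faces.** We use [6, Th. 1] in the following form. Suppose that $C^\star$ is linearly closed and contains no line, and that the smallest face of $S^\star$ containing $p$ has finite dimension $j$. Then the smallest face of $C^\star$ containing $p$ has dimension at most $m+j-1$, and $p$ is a convex combination of atoms in the affine hull of that face.

**Connectivity.** For $q\ge-1$, a space is *$q$-connected* if it is nonempty and every continuous map from a sphere of dimension at most $q$ extends to the ball. Thus $(-1)$-connected means nonempty and $0$-connected means path-connected. A retract of a $q$-connected space is $q$-connected. For $q<-1$ the condition is void.

**Joins.** Let $A_1,\dots,A_N$ be topological spaces with continuous maps, all denoted by $\varphi$, to a Euclidean space $V$. The *join* $A_1*\dots*A_N$ consists of the lists $x=(\theta_i,a_i)_{i\le N}$ with $a_i\in A_i$, $\theta_i\ge0$ and $\sum\theta_i=1$, where $a_i$ is forgotten if $\theta_i=0$. We call $(\theta_i,a_i)$ the $i$-th *slot*.

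We use the coarsest topology for which $\theta_i$ and $\theta_i\varphi(a_i)$ are continuous and $a_i$ is continuous on $\{\theta_i>0\}$. For bounded $\varphi$ this is Milnor's topology, in which a join of $N$ nonempty spaces is $(N-2)$-connected [15, Lemma 2.3]. For compact Hausdorff $A_i$, the join is the subset $\{\sum\theta_i=1\}$ of the product of the cones $CA_i=([0,\infty)\times A_i)/(\{0\}\times A_i)$. For $U\subset V$ we set
$$\Psi(x)=\sum_i\theta_i\varphi(a_i),\qquad X_N(U)=\Psi^{-1}(U).$$

**Dictionaries.** A *dictionary* for $(\mathcal P)$ is a topological space $A$ with a map $\iota:A\to C^\star$ such that $\varphi=\Phi\circ\iota$ is continuous and $\operatorname{conv}\iota(A)$ meets $S^\star$. Under the hypotheses of [6, Th. 1], the set of all atoms is a dictionary, in any topology that makes $\Phi$ continuous.

We take $A_1=\dots=A_N=A$. Since $S^\star=C^\star\cap\Phi^{-1}(y)$, the space
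$$X_N:=X_N(\{y\})=\Big\{x:\ \sum_i\theta_i\iota(a_i)\in S^\star\Big\}$$
consists exactly of the ordered $N$-term representations of solutions.

We call $(A,\varphi)$ *tame* if $A$ and the graph of $\varphi$ are compact subanalytic sets. This covers finite sets, compact semialgebraic families, and analytic maps on compact analytic manifolds. A pair of compact subanalytic sets can be triangulated [10, Ch. 8], so the smaller set is a neighborhood retract of the larger one.

**Cohomogeneity.** Let a compact Lie group $G$, with Lie algebra $\mathfrak g$, act linearly on $V$. We always use an invariant inner product. The *cohomogeneity* is
$$c=c(G,V)=\dim V-\max_{z\in V}\dim Gz.$$
It equals $\dim V$ for the trivial group, and it is positive unless $V=0$. For every $z\in V$,
$$\text{the subspace }(\mathfrak gz)^\perp\text{ meets every orbit.}\tag{2}$$
Indeed, it contains the maximizers of $\langle z,\cdot\rangle$ on each orbit.

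## 3 Topological representer theorems

### 3.1 Main result

**Theorem 1.** *Let $A$ be a dictionary for $(\mathcal P)$ and let $N\ge m$. For every open convex set $U\subset\mathbb R^m$ containing $y$, the space $X_N(U)$ is $(N-m-1)$-connected.*

*The space $X_N$ of exact representations is nonempty, and it is path-connected if $N\ge m+1$. It is $(N-m-1)$-connected in each of the following cases:*

* *(i) the dictionary is tame;*
* *(ii) $A$ is compact and no solution has a representation with fewer than $m$ terms.*

All statements of this section are proved in Section 6. The next one concerns a single solution, and brings in the parameter $j$ of [6].

**Corollary 1.** *Suppose that $C^\star$ is linearly closed and contains no line, and that the smallest face of $S^\star$ containing $p$ has finite dimension $j$. Let $V$ be the affine hull of the smallest face of $C^\star$ containing $p$. Let $A\subset V$ be any set of atoms with $p\in\operatorname{conv}A$.*

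*For every convex open neighborhood $U$ of $p$ in $V$, the $N$-term representations of points of $U$ form an $(N-m-j-1)$-connected space. If $A$ is compact and subanalytic, the same holds for the representations of $p$ itself.*

For finite $A$ and $N=m+j$, this is the decomposition of $p$ into $m+j$ atoms given in [6].

**Remark 1 (The tolerance).** The set $U$ may be an arbitrarily small ball, and the bound does not depend on it. Outside cases (i) and (ii), we do not claim that the exact space $X_N$ is simply connected. For a merely continuous $\varphi$, its local topology may be wild.

**Remark 2 (One dictionary per slot).** The proof of the first assertion of Theorem 1 allows a different dictionary in each slot. For finite dictionaries and $N=m$, it gives a solution made of one atom from each of $m$ given solutions. That case is an instance of Bárány's theorem [2].

### 3.2 The case of equivariant measurements

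**Theorem 2.** *Let $A$ be a dictionary for $(\mathcal P)$. Suppose that a compact Lie group $G$ acts continuously on $A$ and linearly on $\mathbb R^m$, with $\varphi(ga)=g\varphi(a)$. Let $c=c(G,\mathbb R^m)$ and $N\ge c$.*

*Then $X_N(U)$ is $(N-c-1)$-connected for every open convex $U\ni y$. The space $X_N$ is nonempty, path-connected if $N\ge c+1$, and $(N-c-1)$-connected if the dictionary is tame.*

The typical situation is that of an invariant $R$ and an equivariant $\Phi$. Neither $y$ nor $U$ has to be invariant, so $G$ need not act on the solution set.

### 3.3 Level sets with a lineality space

Suppose that $C^\star+K=C^\star$ for a subspace $K$, and let $d=\dim\Phi(K)$. Components in $K$ are then free of charge.

**Corollary 2.** *In the definition of a dictionary, require only that $\operatorname{conv}\iota(A)$ meet $S^\star+K$. Theorem 1 holds with $m$ replaced by $m-d$, with $\varphi$, $y$ and $U$ taken in $\mathbb R^m/\Phi(K)$, and with solutions represented modulo $K$.*

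### 3.4 Penalized problems

When $R$ is an atomic norm, particle methods minimize
$$\mathcal E_N\big((\theta_i,a_i)_i\big)=f\Big(\sum_i\theta_i\varphi(a_i)\Big)+\sum_i\theta_i$$
over $(CA)^N$; see [9]. Let $e^\star=\inf_N\inf\mathcal E_N$.

**Corollary 3.** *Let $A$ be compact metrizable, $\varphi:A\to\mathbb R^m$ continuous and $f:\mathbb R^m\to\mathbb R$ convex. Let $c=m$, or let $c=c(G,\mathbb R^m)$ if $\varphi$ is equivariant as in Theorem 2. For all $N\ge c$ and $t>e^\star$, the set $\{\mathcal E_N<t\}$ is $(N-c-1)$-connected.*

### 3.5 Optimality

**Proposition 1.** *For every linear action of a compact Lie group on $\mathbb R^m$, $m\ge1$, including the trivial one, there is a problem $(\mathcal P)$ with the following properties. Its atoms form a tame equivariant dictionary. The space $X_N$ is empty for $N<c$, and it is not $(N-c)$-connected for any $N\ge c$.*

## 4 Application to some common regularizers

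### 4.1 Positive semi-definite matrices

Let $R$ be the trace on the cone of positive semi-definite $n\times n$ matrices, let $\Phi$ be the identity, and let $y=I/n$. Take $A=\mathbb S^{n-1}$ and $\iota(a)=aa^T$. The vectors $\sqrt{n\theta_i}\,a_i$ identify $X_N$ with the Stiefel manifold $\{Z\in\mathbb R^{n\times N}:ZZ^T=I\}$.

Here $m=n(n+1)/2$, whereas conjugation by $O(n)$ has cohomogeneity $n$. Theorem 2 returns the classical fact that this manifold is $(N-n-1)$-connected, which is the exact value.

### 4.2 Total variation of measures and of gradients

For the total variation of measures on a compact set $\Omega$, the atoms are the measures $\pm t^\star\delta_x$. Suppose that $\Omega$ is a torus, a sphere or a box, and that the $m$ sensing functions are analytic on a neighborhood of it. The weights, signs and positions of the exact $N$-spike solutions then form an $(N-m-1)$-connected space. No separation or non-degeneracy assumption is needed.

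For the total gradient variation on $\mathbb R^d$, $d\geq2$, the atoms are normalized indicators of simple sets [1]. They form an infinite-dimensional family. Suppose that $\Phi$ is continuous on $L^{d/(d-1)}$ and that $S^\star$ has an extreme point. Then $X_N(U)$ is $(N-m-1)$-connected. Moreover, any two representations of solutions by $m+1$ simple sets are joined by a path of such representations.

### 4.3 Shallow networks with weight decay

Given inputs $\xi_1,\dots,\xi_n\in\mathbb R^d$, a convex loss $f:\mathbb R^{D\times n}\to\mathbb R$ and $\alpha>0$, consider
$$\mathcal L_N(v,w)=f\bigg(\Big(\sum_{i=1}^Nv_i\langle w_i,\xi_k\rangle_+\Big)_{k\le n}\bigg)+\frac\alpha2\sum_{i=1}^N\big(|v_i|^2+|w_i|^2\big),$$
where $v_i\in\mathbb R^D$ and $w_i\in\mathbb R^d$.

**Proposition 2.** *Let $r=\min(n,D)$ and $c=nr-r(r-1)/2$, and let $N\ge c$. Every nonempty set $\{\mathcal L_N<t\}$ is $(N-c-1)$-connected. For the squared loss, so is the set of global minimizers.*

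*Proof.* Let $A$ be the sphere $\frac\alpha2(|v|^2+|w|^2)=1$, and write $(v_i,w_i)=\sqrt{\theta_i}\,a_i$. Each neuron is homogeneous of degree two, so $\mathcal L_N$ becomes $\mathcal E_N$. The group $O(D)$ acts on $v$ and on $\mathbb R^{D\times n}$. Its largest orbits in $\mathbb R^{D\times n}$ have dimension $rD-r(r+1)/2$, which gives the stated $c$. Corollary 3 applies.

For the squared loss, $\mathcal L_N$ is coercive and its minimizers form a compact semialgebraic set. This set is a neighborhood retract, hence a retract of a sufficiently low strict sublevel set. ∎

For $D=1$ and $N=n+1$, we recover the connectedness result of [13] quoted above. Each further neuron removes one more homotopy group. Whatever the number of outputs, $n(n+1)/2+k$ neurons give $(k-1)$-connectedness.

## 5 Conclusion

The number $m$ in the representer theorem is the start of a sequence of thresholds: each additional atom raises the guaranteed connectivity of the space of representations by one. Compact symmetries lower all these thresholds by the dimension of a generic orbit, and nothing better holds in general.

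Two questions are left open. The first is whether exact representation spaces can fail to be simply connected, for $N\ge m+2$, when the dictionary is wild. The second is whether the homotopies can be chosen with controlled length.

## 6 Proofs of Section 3

Everything follows from a connectivity version of Carathéodory's theorem.

**Proposition 3.** *Let a compact Lie group $G$ act linearly on $V$ with cohomogeneity $c$, and continuously on spaces $A_1,\dots,A_N$. Let $\varphi:A_i\to V$ be continuous and equivariant. Suppose that $y\in\operatorname{conv}\varphi(A_i)$ for every $i$, and let $U\ni y$ be open and convex.*

* *(a) $X_N(U)$ is $(N-c-2)$-connected.*
* *(b) If some unit vector $\nu$ satisfies $\langle\nu,\varphi(a)\rangle\le\langle\nu,y\rangle$ on every $A_i$, then $X_N(U)$ is $(N-c-1)$-connected.*

As in Bárány's argument [2], we decrease the distance from $\Psi(x)$ to a target. Deducing connectivity from a supply of independent descent directions is familiar from combinatorial Morse theory [4]. We obtain that supply by attaching a small generic price to each slot, after which at most $c$ slots can be stuck at once. Generic costs are used in a related way in [5].

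### 6.1 Reduction to manifolds

We call the spaces $A_i$ a *model* if $A_i=G\times P_i$, with $G$ acting on the first factor and $P_i$ a compact smooth manifold without boundary. The components of $P_i$ may have different dimensions.

**Lemma 1.** *It suffices to prove Proposition 3 for models.*

*Proof.* Let $f:\mathbb S^q\to X_N(U)$ be continuous, with slots $(\theta_i(s),a_i(s))$. The case $q=-1$ of the empty sphere is allowed. For $0\le\delta<1/N$, replace the weights by
$$\frac{(\theta_i-\delta)_+}{\sum_l(\theta_l-\delta)_+}.$$
The resulting map $f_\delta(s)$ is continuous in $(\delta,s)$. Hence $f_\delta$ is homotopic to $f$ in $X_N(U)$ for some $\delta>0$.

Choose a compact smooth domain $B_i\subset\mathbb S^q$ with $\{\theta_i\ge\delta\}\subset B_i\subset\{\theta_i>0\}$. Map the double of $B_i$ to $A_i$ by using $a_i$ on both halves. Add finitely many isolated points, sent to elements of $A_i$ whose images under $\varphi$ have $y$ in their convex hull. This defines $P_i$ and a continuous map $\alpha_i:P_i\to A_i$.

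Extend it to $G\times P_i$ by $(g,p)\mapsto g\alpha_i(p)$, and pull $\varphi$ back. The model satisfies the hypotheses of Proposition 3, including that of (b) when the original spaces do. Its join maps continuously to the original join, compatibly with $\Psi$, and $f_\delta$ factors through this map. A filling of the sphere in the model therefore gives a filling of $f$. ∎

### 6.2 A deformation lemma

**Lemma 2.** *Consider a model. Let $D\subset V$ be a compact convex set that meets each $\operatorname{conv}\varphi(A_i)$, and let $W=\operatorname{dist}(\cdot,D)$. Let $f_0$ be a continuous map from a compact polyhedron $Q$ to the join, with $\dim Q\le N-c-1$. For every $\varepsilon>0$ there is a homotopy $(f_t)_{0\le t\le1}$ such that, on $Q$,*
$$W(\Psi f_t)\le W(\Psi f_0)+\varepsilon\quad\text{for all }t,\qquad W(\Psi f_1)<\varepsilon.$$

*Proof.* The case $V=0$ is trivial, so let $c\ge1$. We may assume that $\varphi$ is smooth. Indeed, we can approximate it within $\delta$ on $P_i$, extend equivariantly, and replace $D$ by its closed $\delta$-neighborhood. This changes $W\circ\Psi$ by at most $2\delta$.

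Fix Riemannian metrics on the $A_i$, and put $\tau=\varepsilon/5$.

*Step 1: generic prices.* For $h\in\mathbb R^N$, a unit vector $\eta$ and $\lambda\in\mathbb R$, define
$$g_i(a)=\langle\eta,\varphi(a)\rangle+h_i-\lambda,\qquad a\in A_i.$$
We claim that almost every $h$ has the following property: for all $(\eta,\lambda)$, zero is a critical value of $g_i$ for at most $c$ indices $i$.

By equivariance, the critical values depend on $\eta$ only through its orbit. By (2), we may thus take $\eta$ in the unit sphere $\Sigma$ of a fixed $c$-dimensional subspace. For a set $I$ of $c+1$ indices, consider the smooth map
$$\Sigma\times\mathbb R\times\prod_{i\in I}A_i\to\mathbb R^I,\qquad(\eta,\lambda,a)\mapsto\big(\lambda-\langle\eta,\varphi(a_i)\rangle\big)_{i\in I}.$$
If each $a_i$ is a critical point of $g_i$, the differential has rank at most $\dim\Sigma+1=c$. If moreover each $g_i(a_i)=0$, then $(h_i)_{i\in I}$ is a critical value of this map. Sard's theorem proves the claim.

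Fix such an $h\in[0,\tau/2]^N$. Call the index $i$ *regular* for $(\eta,\lambda)$ if
$$\max(|g_i|,|\nabla g_i|)>\gamma\quad\text{everywhere on }A_i.$$
This is an open condition on $(\eta,\lambda)$. By compactness, we can fix $\gamma\in(0,\tau/2)$ such that at least $N-c$ indices are regular whenever $|\eta|=1$ and $|\lambda|\le\max|\varphi|+\tau$.

*Step 2: linearization.* On the join, put
$$F(x)=W(\Psi x)+\sum_ih_i\theta_i.$$
To each $x$ with $W(\Psi x)\ge\tau/2$, attach
$$\eta_x=\nabla W(\Psi x),\qquad\lambda_x=\langle\eta_x,\Psi x\rangle+\sum_ih_i\theta_i,$$
and the corresponding functions $g_i^x$. The gradient of $W$ has unit length and is Lipschitz on $\{W\ge\tau/4\}$. In particular, Step 1 applies to $(\eta_x,\lambda_x)$.

Let $\beta>0$ be small. The constants in $O(\cdot)$ below depend only on the data fixed so far, and not on $\beta$ or on the map being deformed.

Suppose that we change the slots of $x$ to $(\theta_i',a_i')\in CA_i$, moving each vector $(\theta_i,\theta_i\varphi(a_i))$ by $O(\beta)$. Divide the new weights by their sum to obtain a point $x'$ of the join. Taylor's formula for $(z,e,\mu)\mapsto W(z/\mu)+e/\mu$ at $\mu=1$ gives
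$$F(x')-F(x)=\sum_i\big[\theta_i'g_i^x(a_i')-\theta_ig_i^x(a_i)\big]+O(\beta^2).\tag{3}$$

Suppose now that $W(\Psi x)\ge\tau$, and pick $z\in D\cap\operatorname{conv}\varphi(A_i)$. Convexity of $W$ gives $\langle\eta_x,z-\Psi x\rangle\le-\tau$. Therefore, for every $i$,
$$\min_{A_i}g_i^x\le-\tau/2<-\gamma.\tag{4}$$

*Step 3: moving one slot.* Let $W(\Psi x)\ge\tau$ and let $i$ be regular at $x$. Write $g=g_i^x$ and $(\theta,a)$ for the $i$-th slot. We construct a path in $CA_i$, starting at $(\theta,a)$, such that:

* $(\theta,\theta\varphi(a))$ stays within $O(\beta)$ of its initial value;
* $\theta g(a)$ never increases;
* $\theta g(a)$ decreases in total by at least $\gamma\beta/2$.

If $g(a)\le-\gamma/2$, increase $\theta$ by $\beta$.

If $g(a)\ge\gamma/2$ and $\theta\ge\beta$, decrease $\theta$ by $\beta$. If $g(a)\ge\gamma/2$ and $\theta<\beta$, decrease $\theta$ to zero, then increase it to $\beta$ at a minimizer of $g$. The required decrease follows from (4).

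If $|g(a)|<\gamma/2$, move $a$ along the unit-speed gradient descent of $g$. By regularity, $|\nabla g|>\gamma$ as long as $|g|\le\gamma$. If $\theta\ge\beta$, stop when $g$ has dropped by $\gamma\beta/(2\theta)\le\gamma/2$; the length travelled is at most $\beta/(2\theta)$. If $\theta<\beta$, stop when $g=-\gamma/2$, after a length at most $1$, and then increase $\theta$ by $\beta$.

The three properties hold in every case.

*Step 4: moving a family.* Let $f$ be any continuous map from $Q$ to the join, with slots $f^{(i)}$, and let $Q_\tau=\{W(\Psi f)\ge\tau\}$. Triangulate $Q$ so finely that each $(\theta_i,\theta_i\varphi(a_i))$ varies by at most $\beta^2$ on each closed simplex. For small $\beta$, the function $W(\Psi f)$ then varies by at most $\tau/2$ on each simplex. On the simplices that meet $Q_\tau$, the pair $(\eta,\lambda)$ varies by $O(\beta^2)$.

Call a closed simplex $\sigma$ *high* if $\sigma\subset Q_\tau$. For such $\sigma$, let $L(\sigma)$ be the set of indices that are regular at $f(s)$ for all $s\in\sigma$. By Step 1 and Lebesgue's covering lemma, a fine enough triangulation satisfies
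$$|L(\sigma)|\ge N-c\ge\dim Q+1.$$
Let $i(\sigma)$ be the $(\dim\sigma+1)$-th smallest element of $L(\sigma)$. A proper face $\sigma'$ of $\sigma$ has $L(\sigma')\supset L(\sigma)$ and smaller dimension, so
$$i(\sigma')<i(\sigma).\tag{5}$$

Let $s_\sigma$ be the barycenter of $\sigma$, and let $b_\sigma$ be the barycentric coordinate of the vertex $s_\sigma$ in the barycentric subdivision. Put $\chi_\sigma=\min(1,Nb_\sigma)$. For each $s$, the simplices with $\chi_\sigma(s)>0$ form a chain of faces of the smallest simplex containing $s$. At least one of them has $\chi_\sigma(s)=1$.

For $\sigma$ high and $s$ in the support of $\chi_\sigma$, define a path $\Gamma_\sigma(s,\cdot):[0,1]\to CA_{i(\sigma)}$. During the first half, follow $f^{(i(\sigma))}$ along the segment from $s$ to $s_\sigma$. During the second half, follow the path of Step 3 for $x=f(s_\sigma)$.

At time $t\in[0,1]$, replace slot $i(\sigma)$ of $f(s)$ by $\Gamma_\sigma(s,t\chi_\sigma(s))$, for all high $\sigma$ with $\chi_\sigma(s)>0$. By (5), these slots are distinct. Normalizing the weights gives a continuous homotopy $\tilde f_t$ with $\tilde f_0=f$.

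If some slot of $f(s)$ is modified, then $W(\Psi f(s))\ge\tau/2$, so (3) applies at $x=f(s)$. In the bracket of index $i(\sigma)$, the first half of the path contributes $O(\beta^2)$. Replacing $g^{f(s)}$ by $g^{f(s_\sigma)}$ also costs $O(\beta^2)$. By Step 3, the bracket is thus at most $O(\beta^2)$. It is at most $-\gamma\beta/2+O(\beta^2)$ if $t\chi_\sigma(s)=1$.

If $W(\Psi f(s))\ge2\tau$, every simplex with $\chi_\sigma(s)>0$ is high, so the latter case occurs at $t=1$. We can therefore fix $\beta$, independently of $f$, such that
$$F(\tilde f_t)\le F(f)+\tau\ \text{ on }Q,\qquad F(\tilde f_1)\le F(f)-\gamma\beta/4\ \text{ on }\{F(f)\ge3\tau\}.$$

*Step 5: iteration.* Repeat Step 4, starting from $f_0$. After $k$ rounds, induction gives the pointwise bound
$$F\le\max\big(F(f_0)-k\gamma\beta/4,\ 4\tau\big).$$
After finitely many rounds, $F\le4\tau$. At all intermediate times, $F\le W(\Psi f_0)+5\tau$. Since $W\circ\Psi\le F$, the lemma follows. ∎

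### 6.3 Proof of Proposition 3

By Lemma 1, we work with a model. Let $f:\mathbb S^q\to X_N(U)$ be continuous, with $q\ge-1$. Let $D$ be the convex hull of $y$ and $\Psi f(\mathbb S^q)$. It is a compact subset of $U$, so its closed $3r$-neighborhood lies in $U$ for some $r>0$.

**(a)** Let $q\le N-c-2$. The join is $(N-2)$-connected, so $f$ extends to a map from the $(q+1)$-ball to the join. Apply Lemma 2 to this extension, with $\varepsilon=r$. The boundary sphere stays in $X_N(U)$ during the homotopy, and the whole ball ends in $X_N(U)$. Hence $f$ can be filled in $X_N(U)$.

**(b)** Let $q\le N-c-1$. We move the sphere close to the supporting hyperplane, where (a) applies with a smaller cohomogeneity.

*The contact subspace.* Let $H$ be the stabilizer of $\nu$, and set
$$L=\{z\in(\mathfrak g\nu)^\perp:\ \langle\nu,z\rangle=\langle\nu,y\rangle\}.$$
This affine space is $H$-invariant. We take the fixed point $\langle\nu,y\rangle\nu$ as its origin.

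By (2), some $z\in(\mathfrak g\nu)^\perp$ has $\dim Gz=\dim V-c$. Since $\dim Gz\le\dim(G/H)+\dim Hz$ and $\dim(G/H)=\dim\mathfrak g\nu$, we get $c(H,(\mathfrak g\nu)^\perp)\le c$. Removing the trivial summand $\mathbb R\nu$ gives
$$c(H,L)\le c-1.\tag{6}$$

The gap $e(a)=\langle\nu,y-\varphi(a)\rangle$ is nonnegative and $H$-invariant. If $e(a)=0$, then $\varphi(a)$ maximizes $\langle\nu,\cdot\rangle$ on its orbit, so $\varphi(a)\in L$. A convex combination equal to $y$ only involves points with zero gap. In particular, $y\in L$.

By compactness, there is $\delta>0$ such that $\operatorname{dist}(\varphi(a),L)<r$ on each set $A_i'=\{a\in A_i:e(a)<\delta\}$.

*Moving the sphere close to $y$.* Let $0<\varepsilon<\min(r,\delta)$. Put $D_k=y+(1-k/l)(D-y)$, with $l$ so large that $D_{k-1}$ lies within distance $r$ of $D_k$. Apply Lemma 2 to the sphere with $D_1,\dots,D_l$ in turn. During the $k$-th homotopy, the distance to $D_k\subset D$ is at most $r+2\varepsilon$. The sphere thus remains in $X_N(U)$, and it ends with $|\Psi-y|<\varepsilon$.

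*Removing the points with a large gap.* On the sphere we now have $\sum_i\theta_ie(a_i)<\varepsilon$. For $t\in[0,1]$, multiply $\theta_i$ by $1-t\min(1,e(a_i)/\delta)$ and normalize. The removed mass is at most $\varepsilon/\delta$, so throughout this homotopy
$$|\Psi-y|\le\frac{\varepsilon+(\varepsilon/\delta)\max|\varphi-y|}{1-\varepsilon/\delta}.$$
This is less than $r$ if $\varepsilon$ was chosen small enough. At the end, the sphere lies in $A_1'*\dots*A_N'$.

*Filling.* Let $\pi$ be the orthogonal projection onto $L$. Apply (a), already proved for arbitrary spaces, to the group $H$, the spaces $A_i'$ and the map $\pi\circ\varphi$. By (6), the set
$$\{x\in A_1'*\dots*A_N':\ |\pi\Psi(x)-y|<r\}$$
is $(N-c-1)$-connected. It contains the sphere. It lies in $X_N(U)$, because $|\Psi-\pi\Psi|<r$ on this join. The sphere can therefore be filled in $X_N(U)$. ∎

### 6.4 Proof of Theorems 1 and 2

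Apart from case (ii), Theorem 1 is Theorem 2 for the trivial group.

*Open sets.* As in the proof of [6, Th. 1], optimality forces $y$ out of the interior of $\Phi(C^\star)$. Otherwise, take $u_0$ with $R(u_0)<t^\star$. We could write $y=\Phi((1-s)u+su_0)$ with $u\in C^\star$ and $s\in(0,1)$, and this feasible point would have value less than $t^\star$. Hence some unit vector $\nu$ supports $\Phi(C^\star)$ at $y$, and Proposition 3(b) applies.

*Tame dictionaries.* The coordinates $(\theta_i,\theta_ia_i)$ embed the join as a compact subanalytic set, and $X_N$ is a compact subanalytic subset. It is nonempty because $\inf|\Psi-y|=0$. It is a retract of some neighborhood, which by compactness contains $X_N(U)$ for a small ball $U$ around $y$. Thus $X_N$ is a retract of an $(N-c-1)$-connected space.

*Nonemptiness and paths in general.* Take a finite set $B\subset A$ with $y\in\operatorname{conv}\varphi(B)$. To join two given points of $X_N$, include their elements in $B$. With $B$ discrete, $G\times B$ is a tame dictionary, because representations of $G$ are analytic. It maps continuously to $A$, so the tame case gives the claims.

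*Case (ii).* Exact representations only use elements whose images lie in the supporting hyperplane $\Pi$. We may therefore replace $A$ by the compact dictionary $\varphi^{-1}(\Pi)$.

Let $O$ be the open subset of the join on which $y$ is interior, relative to $\Pi$, to $\operatorname{conv}\{\varphi(a_i):\theta_i>0\}$. It contains $X_N$. Otherwise $y$ would lie in a face of dimension at most $m-2$ of such a polytope, and would have a representation with fewer than $m$ terms.

For $x\in O$, the function
$$\zeta\mapsto\sum_i\theta_i\exp\langle\zeta,\varphi(a_i)-y\rangle$$
is strictly convex and coercive on $\nu^\perp$. It is jointly continuous in $(x,\zeta)$, so its minimizer $\zeta(x)$ is continuous. Multiply $\theta_i$ by $\exp\langle\zeta(x),\varphi(a_i)-y\rangle$ and normalize. The first-order condition shows that the result lies in $X_N$, and $\zeta(x)=0$ on $X_N$. This is a retraction of $O$ onto $X_N$, and we conclude as in the tame case. ∎

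### 6.5 Proof of the corollaries

*Corollary 1.* Apply Proposition 3(a), with the trivial group, to the inclusion $A\subset V$. By [6, Th. 1], $\dim V\le m+j-1$. The exact statement follows from the retraction argument of Section 6.4.

*Corollary 2.* The functional $\langle\nu,\cdot\rangle$ is bounded above on $y+\Phi(K)$, so it vanishes on $\Phi(K)$. It therefore passes to the quotient, where Section 6.4 applies unchanged. A point $u\in C^\star$ satisfies $\Phi u\in y+\Phi(K)$ exactly when $u\in S^\star+K$.

*Corollary 3.* If $f(0)<t$, convexity shows that scaling all weights to zero contracts the sublevel set. Assume that $f(0)\ge t$, and set
$$U=\{z:\ f(sz)+s<t\text{ for some }s>0\}.$$
This set is open. It is convex, being the image of a convex set under the perspective map $(w,s)\mapsto w/s$.

Since $t>e^\star$, the set $U$ contains some $z\in\operatorname{conv}\varphi(A)$, and $z\ne0$ because $f(0)\ge t$. It also contains $\rho z$ for all $\rho\ge1$. Hence it contains a boundary point $y$ of the compact set $\operatorname{conv}\varphi(A)$. By Proposition 3(b), $X_N(U)$ is $(N-c-1)$-connected.

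Factoring out the total mass identifies $\{\mathcal E_N<t\}$ with an open subset of $X_N(U)\times(0,\infty)$ whose fibers are nonempty intervals. A partition of unity gives a continuous section, and the set deformation retracts onto it along the fibers. ∎

### 6.6 Proof of Proposition 1

By the principal orbit theorem [8, Ch. IV], there is a unit vector $\nu$ such that $T=(\mathfrak g\nu)^\perp$ has dimension $c$ and is fixed pointwise by the stabilizer of $\nu$. By the tubular neighborhood theorem, $\nu$ is the unique point of $G\nu$ nearest to any $v\in T$ close to $\nu$. For such $v$, it follows that $\langle\nu,\cdot\rangle$ attains its maximum on $Gv$ only at $v$.

Choose linearly independent $v_1,\dots,v_c\in T$ close to $\nu$, with $\langle\nu,v_k\rangle=1$, and let $v_0=v_c$. Let $\Omega$ be the disjoint union of the $c+1$ orbits $Gv_0,\dots,Gv_c$, with its natural map $\varphi$ to $\mathbb R^m$. On the space of measures on $\Omega$, set
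$$\Phi\mu=\int\varphi\,d\mu,\qquad R(\mu)=\begin{cases}\mu(\Omega)&\text{if }\mu\ge0,\\+\infty&\text{otherwise,}\end{cases}\qquad y=\frac1c\sum_{k=1}^cv_k.$$

Pairing with $\nu$ shows that $t^\star=1$. The atoms are $0$ and the Dirac masses, and they form a tame equivariant dictionary. The solutions are the probability measures with mass $1/c$ at each of $v_1,\dots,v_{c-1}$ and total mass $1/c$ on the two marked points $v_0,v_c$. Hence $X_N$ is empty for $N<c$.

For $N\ge c$, each assignment of marked points to the slots that occurs in $X_N$ leaves $N$ weights subject to $c$ independent equations. So $X_N$ is a polyhedron of dimension at most $N-c$.

Put $v_1,\dots,v_{c-1}$ in the first $c-1$ slots, and let the other slots use $v_0$ or $v_c$. This subpolyhedron is a join of $N-c+1$ pairs of points, that is, a sphere of dimension $N-c$. Its fundamental cycle is not a boundary, since $X_N$ has no cells of higher dimension. Thus $\widetilde H_{N-c}(X_N)\neq0$. ∎
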